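# THE OPTIMAL TEMPORAL RESOLUTION FOR POLICY LEARNING WITH LINEAR FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feedback policy can act far more often than a learner can afford to record the state. We determine how the spacing of the records affects the data needed to learn a near-optimal policy. The systems are linear Markov decision processes with anchor features, on state spaces of any size. Let $H$ be the effective horizon and $\epsilon$ the target accuracy, for values in $[0,1]$. No uniform grid improves the classical budget $H/\epsilon^2$ by more than a logarithm. If the records are taken by a memoryless random clock with mean spacing $h$, the minimax budget becomes $h+H/(h\epsilon^2)$. The best $h$ gives $\sqrt H/\epsilon+1/\epsilon^2$, and no adaptive schedule of recording times does better. These rates are sharp up to subpolynomial factors when the number of features is superlogarithmic and subpolynomial in $H/\epsilon$. The trade-off in temporal resolution is therefore intrinsic to control.

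## 1 INTRODUCTION

A controller need not act at the rate at which a learner stores data. Zhang et al. (2023) made the second rate a design variable: a closed-loop system runs on its own, $B$ states may be recorded, and the interval $h$ between records must be chosen. They found a trade-off in $h$ for Monte Carlo evaluation of linear quadratic systems. Anonymous (n.d.) studied the same choice for offline Temporal Difference (TD) learning on a scalar system. They also observed a trade-off numerically when the data are used to learn a controller, and left open how far it extends to other dynamics and algorithms.

Both analyses concern particular estimators. For evaluating one policy with bounded rewards, the trade-off can be avoided, because the reward at one geometrically distributed time is an unbiased estimate of the value. We therefore ask whether temporal resolution limits *every* algorithm for *control*.

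We answer this for systems of the form

$$P(\cdot\mid x,a)=\sum_{z=1}^d\phi_z(x,a)\,\mu_z(\cdot),\tag{1}$$

where the features $\phi$ are known and the distributions $\mu_z$ are unknown and unrestricted. The table gives the number of records needed, up to subpolynomial factors.

| Recording times | Minimax budget |
|---|---|
| Uniform grid, any spacing | at least $H/\epsilon^2$ |
| Memoryless clock, mean spacing $h$ | $h+H/(h\epsilon^2)$ |
| Arbitrary and adaptive | $\sqrt H/\epsilon+1/\epsilon^2$ |

We make three contributions. First, we give an algorithm that learns a stationary policy from sparse records and never needs to see a one-step transition. Second, we show that both terms in its budget are necessary, and that the clock must be random. Third, we prove that one well-chosen resolution is as good, in the minimax sense, as any adaptive combination of resolutions. For $\epsilon\ge H^{-1/2}$, the optimal budget is the square root of the classical one.

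## 2 RELATED WORKS

**Temporal discretization.** The closest works are the two above, from which we take the cost model. Yao & Zhu (2026) study how resolution and finite data affect learned linear quadratic controllers. Zhao et al. (2025) count measurements in continuous-time reinforcement learning and randomize their times. Their regret bound involves the eluder dimension of the multi-step transition laws. To our knowledge, the minimax dependence on the recording schedule has not been determined for control with function approximation.

**Sample complexity.** When every transition is charged, the minimax complexity in our normalization is $\widetilde\Theta(dH/\epsilon^2)$ for small $\epsilon$. This is due to Azar et al. (2013) for tabular systems, and to Yang & Wang (2019) and Wang et al. (2021) for the class studied here. Horizon-free bounds (Wang et al., 2020; Zhang et al., 2022) count episodes, each of which reveals all of its states. At the other extreme, Zhuo et al. (2026) observe no states at all.

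**Techniques.** We use the geometric-horizon greedy step of Efroni et al. (2018), optimistic elimination by average Bellman errors (Jiang et al., 2017), and the center-of-gravity method (Grünbaum, 1960). Our use of convex changes of scale is a form of the total-variance argument of Azar et al. (2013). The main lower bound adapts an idea of Feldman (2011), who hid a conjunction from correlational queries by reweighting its input distribution.

## 3 PROBLEM SETTING

### 3.1 CONTROLLED SYSTEM WITH LINEAR FEATURES

Time is measured in controller steps. The state and action sets are finite, and their sizes do not enter our bounds. The dynamics are (1), where each $\phi(x,a)$ is a probability vector of length at most $d$. As in Yang & Wang (2019), each feature $z$ has an *anchor*, a pair $(x,a)$ with $\phi(x,a)=e_z$. Tabular systems are a special case.

The reward is $\langle\phi(x,a),r\rangle$ for a known $r\in[0,1]^d$. The discount per step is $\gamma=1-1/H$, so $H$ is proportional to the controller's frequency when the physical horizon is fixed.

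### 3.2 DATA RECORDED AT TEMPORAL RESOLUTION $h$

To obtain one *record*, the learner chooses an initial state–action pair and a stationary, possibly randomized, policy. The system runs for $T\ge1$ steps, and the learner sees only $T$ and the state $X_T$. The policy reacts to the state at every step but has no memory. All choices may depend on earlier records. By the Markov property, this includes taking several records along one trajectory.

We compare three schedules:

- **Grid:** $T=h$, for an integer $h$ fixed in advance.
- **Clock:** $T$ is independent and geometric on $\{1,2,\dots\}$ with mean $h$.
- **Any:** the learner chooses each $T$ freely.

### 3.3 LEARNING WITHOUT OBSERVED TRANSITIONS

The *gap* of an action under a candidate value function is the amount by which it falls short of the greedy action. When Bellman errors are summed along a trajectory, the temporal differences telescope. What remains is an endpoint term and the sum of the gaps. A gap depends on a single state, so one record at a geometric time estimates this sum without bias.

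This estimate has range $h$ times the largest gap. Hence about $h$ records suffice to shrink the set of candidates, which shrinks the gaps in turn. Iterating solves a control problem of horizon $h$ very accurately. A cutting-plane method then calls this solver a small number of times to handle the remaining horizon $H/h$. Appendices A.3 and A.4 state the algorithm in full.

### 3.4 OBJECTIVE: THE MINIMAX DATA BUDGET

Let
$$J(\pi)=\frac1H\,\mathbb E\sum_{t\ge0}\gamma^t\langle\phi(X_t,A_t),r\rangle\in[0,1],$$
where $(X_0,A_0)$ is the first anchor and $\pi$ is followed afterwards. A learner succeeds if it returns a stationary $\pi$ with $J(\pi)\ge\max J-\epsilon$.

We write $B_{\rm grid}(h)$, $B_{\rm clock}(h)$ and $B_{\rm any}$ for the smallest numbers of records with which some learner succeeds with probability at least $2/3$ on every system. Throughout, $H\ge4$ and $0<\epsilon\le1/300$, and $c,C$ denote positive universal constants.

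## 4 THEORETICAL RESULTS ON POLICY LEARNING

### 4.1 THE BUDGET AT A GIVEN RESOLUTION

**Theorem 4.1 (Sufficient Budget).** *Let $\ell=\ln(dH/\epsilon)$. For every $h\in[2,H/2]$ and every integer $k\ge1$,*

$$B_{\rm clock}(h)\le(d\ell)^{Ck}\Big(\frac H\epsilon\Big)^{2/k}\Big(h+\frac{H}{h\epsilon^2}\Big).$$

**Theorem 4.2 (Necessary Budget).** *Let $n=\lceil\log_2(H/\epsilon^2)\rceil$ and $d\ge2n+2$. Then*

$$B_{\rm clock}(h)\ge c\Big(\frac hn+\frac H{h\epsilon^2}\Big)\quad(2\le h\le H/2),\qquad B_{\rm grid}(h)\ge\frac{cH}{n\epsilon^2}\quad(h\ge1).$$

The two terms have different causes. Closely spaced records cover too little time to reveal slow effects. Widely spaced records miss the fast events that show which action caused a failure. A random clock occasionally produces a short interval and catches such an event, whereas a coarse grid never does.

### 4.2 OPTIMAL TEMPORAL RESOLUTION $h^*$

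One might hope to avoid both costs by mixing fine and coarse records. The next theorem rules this out.

**Theorem 4.3 (Arbitrary Schedules).** *For every integer $k\ge1$ and $d\ge2^{k+12}\log_2H$,*

$$B_{\rm any}\ge c\Big(\frac{H^{1/2-1/k}}{2^k\,\epsilon\,\ln^2H}+\frac1{\epsilon^2}\Big).$$

*This holds already for systems with two actions.*

In the hard systems, rare decisions lead to rare failures. Neither event is seen often, at any resolution. Their combined effect is visible over long runs, but it reveals almost nothing until the right policy has been guessed.

**Corollary 4.4 (Optimal Resolution).** *Let $H/\epsilon\to\infty$, with $d=(H/\epsilon)^{o(1)}$ and $d/\ln(H/\epsilon)\to\infty$. Write $\approx$ for equality up to a factor $(H/\epsilon)^{o(1)}$. Uniformly over $h\in[2,H/2]$,*

$$B_{\rm clock}(h)\approx h+\frac H{h\epsilon^2}.$$

*Moreover, for $h^*=\min\{\sqrt H/\epsilon,\,H/2\}$,*

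$$B_{\rm any}\approx B_{\rm clock}(h^*)\approx\frac{\sqrt H}\epsilon+\frac1{\epsilon^2}.$$

**How to choose the resolution.** At fixed accuracy, $h^*$ is of the order of the geometric mean of the controller's period and the horizon. It requires no knowledge of the dynamics. The expected running time of the system is $h^*B_{\rm clock}(h^*)\approx H/\epsilon^2$ steps, as when every step is recorded.

### 4.3 COMPARISON WITH TD AND MONTE CARLO

The ends of the range of $h$ correspond to the data used by one-step TD and by Monte Carlo. At fixed accuracy both need about $H$ records, while the intermediate resolution needs about $\sqrt H$.

The dependence on the budget also differs from that found for evaluation. The optimal interval of Zhang et al. (2023) decreases with $B$, and Anonymous (n.d.) report one that is nearly constant. Here $h^*\approx\min\{B,H\}$: the interval increases with the budget until it reaches the horizon.

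## 5 LIMITATIONS AND FUTURE WORK

The results concern sample complexity. The algorithm solves nonconvex problems, and its constants and dependence on $d$ are large. It requires resets to the anchors and adaptive data collection. The upper bound does not cover linear MDPs without anchors or linear quadratic systems. Extending it to these classes, making it computationally efficient, and determining the subpolynomial factors remain open.

## 6 CONCLUSION

Policy learning with linear features has a trade-off in temporal resolution that no algorithm avoids. A single random clock attains the minimax budget $\sqrt H/\epsilon+1/\epsilon^2$ over all schedules, up to subpolynomial factors. Uniform grids cannot attain this improvement at any spacing.

## A APPENDIX

Inequalities, maxima, absolute values and scalar functions act on vectors coordinatewise. In A.1–A.4, $h\in[2,H/2]$ is fixed and all policies are deterministic. This loses nothing, since a deterministic optimal policy exists.

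### A.1 BELLMAN IDENTITIES AT RESOLUTION $h$

Write $\phi^\pi(x)=\phi(x,\pi(x))$. Let $M^\pi$ be the stochastic $d\times d$ matrix with rows $\mathbb E_{\mu_z}\phi^\pi$. Put $\alpha=1-1/h$ and

$$R^\pi=(hI-(h-1)M^\pi)^{-1}=(1-\alpha)\sum_{t\ge0}(\alpha M^\pi)^t,\qquad \operatorname{Var}^\pi g=R^\pi g^2-(R^\pi g)^2.$$

A record started from anchor $z$ has law $\sum_{z'}R^\pi_{zz'}\mu_{z'}$.

**The long horizon.** The vector $q^\pi$ of anchor values solves $(HI-(H-1)M^\pi)q^\pi=r$, and $J(\pi)=q^\pi_1$. Define

$$\beta=\frac{h-1}{H-1}\in\Big[\frac h{2H},\frac12\Big],\qquad f^\pi=\beta r+(1-\beta)q^\pi,\qquad e(f,y)=\beta r+(1-\beta)y-f.$$

Then $q^\pi=R^\pi f^\pi$, so $e(f^\pi,R^\pi f^\pi)=0$. For any $f$ we have $f^\pi-f=(I-(1-\beta)R^\pi)^{-1}e(f,R^\pi f)$. Therefore, for any scalar $a$,

$$e(f,R^\pi f)\le a\beta\ \Rightarrow\ f^\pi\le f+a,\qquad e(f,R^\pi f)\ge-a\beta\ \Rightarrow\ f^\pi\ge f-a.\tag{2}$$

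With $f^*=\max_\pi f^\pi$, we also have $\max J-J(\pi)\le2(f_1^*-f_1^\pi)$.

**The short horizon.** For $w\in[0,1]^d$, let $U_w(x)=\max_a\langle\phi(x,a),w\rangle$, and let $\pi_w$ be a greedy policy attaining this maximum. Define

$$\operatorname{gap}_w^\pi(x)=U_w(x)-\langle\phi^\pi(x),w\rangle,\qquad \theta(w)_z=hw_z-(h-1)\mathbb E_{\mu_z}U_w,$$

$$(G_w^\pi)_z=(h-1)\,\mathbb E_z^\pi\operatorname{gap}^\pi_w(X_T)=\mathbb E^\pi_z\sum_{t\ge1}\alpha^t\operatorname{gap}_w^\pi(X_t).$$

Expanding $w=R^\pi(hI-(h-1)M^\pi)w$ gives, for every $g\in[0,1]^d$,

$$\mathcal E^\pi(w):=w-R^\pi g-G_w^\pi=R^\pi(\theta(w)-g).\tag{3}$$

By contraction, the equation $\theta(u)=g$ has a unique solution $u\in[0,1]^d$, which we denote by $\mathcal Tg$. Identity (3) gives $u-R^\pi g=G_u^\pi\ge0$, with equality for $\pi_u$. Thus $\mathcal Tg=\max_\pi R^\pi g$.

We write $G^\pi_{w,L}$ for $G_w^\pi$ with the gap replaced by $\min\{\operatorname{gap},L\}$.

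### A.2 PARAMETERS AND EMPIRICAL ESTIMATES

Set

$$\delta=\frac\epsilon{100},\quad\kappa=\beta\delta,\quad m=\lceil d\log_2(1/\kappa)\rceil,\quad s=\frac\delta{4m},\quad\psi(y)=(1-s)y+sy^2.$$

Each iterate $\chi=\psi^{\circ i}$ with $0\le i\le m+1$ is an increasing convex bijection of $[0,1]$. It satisfies $|\chi'-1|\le\delta$ and $|\chi(y)-y|\le\delta$. In particular it is 2-Lipschitz. Put $\Psi=\psi^{\circ m}$ and $\Phi=\psi^{\circ(m+1)}$. We will use repeatedly that

$$R^\pi\psi(g)-\psi(R^\pi g)=s\operatorname{Var}^\pi g.\tag{4}$$

Let $n_0=\lceil C_0d\ell\rceil$, where $C_0$ is a large universal constant. Put $\Gamma=10^7dn_0$ and $K=(h/\kappa)^{1/k}\le(200H/\epsilon)^{1/k}$. For $0\le j\le k$, define

$$\kappa_j=hK^{-j},\qquad\eta_j=\Gamma^{j-k-1}/K.$$

Thus $\kappa_0=h$, $\kappa_k=\kappa$, $\eta_j\le1/\Gamma$, and $\eta_j\kappa_{j-1}\le\kappa_j/\Gamma$.

A *batch* for $\pi$ consists of $N$ records from each anchor, where

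$$N=\big\lceil20d\iota\,\eta_0^{-2}\big(h+1/(s\kappa)\big)\big\rceil,\qquad\iota=C_1kd\ell.$$

Row $z$ of $\hat R^\pi$ is the sample mean of $(1-\alpha)e_z+\alpha\phi^\pi(X_T)$. This matrix is stochastic and unbiased for $R^\pi$. Define $\widehat{\operatorname{Var}}^\pi$ from $\hat R^\pi$, and let $\hat G^\pi_{w,L}$ be the sample version of $G^\pi_{w,L}$.

**Lemma A.1 (Accuracy of a batch).** *If $C_1$ is large enough, the following hold with probability at least $1-e^{-\iota/2}$, for all $g,w\in[0,1]^d$ and all $L\in\{16\kappa_0,\dots,16\kappa_k\}$:*

$$|(\hat R^\pi-R^\pi)g|\le\eta_0\big(s\min\{\operatorname{Var}^\pi g,\widehat{\operatorname{Var}}^\pi g\}+\kappa\big),\tag{5}$$

$$|\hat G_{w,L}^\pi-G_{w,L}^\pi|\le\eta_0(G_{w,L}^\pi+L),\tag{6}$$

$$\hat R^\pi\psi(g)\ge\psi(R^\pi g)-\kappa,\qquad s\widehat{\operatorname{Var}}^\pi g\le2s\operatorname{Var}^\pi g+\kappa.\tag{7}$$

*Both inequalities in (7) also hold with the true and empirical quantities exchanged.*

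*Proof.* Let $p,\hat p$ be corresponding rows of $R^\pi,\hat R^\pi$. Bernstein's inequality gives $|\hat p_z-p_z|\le\sqrt{2p_z\iota/N}+\iota/N$, except with probability $2e^{-\iota}$ per entry. Hence $\mathsf H^2:=\sum_z(\sqrt{\hat p_z}-\sqrt{p_z})^2\le9d\iota/N$. Centering $g$ and using Cauchy–Schwarz gives

$$|\langle\hat p-p,g\rangle|\le2\mathsf H\sqrt{\operatorname{Var}_pg}+\mathsf H^2\le\eta_0s\operatorname{Var}_pg+\frac{2\mathsf H^2}{\eta_0s}.$$

The same holds with $p,\hat p$ exchanged, which proves (5).

The summands of $\hat G^\pi_{w,L}$ lie in $[0,hL]$. For fixed $w$, Bernstein's inequality gives (6) with $\eta_0/2$ in place of $\eta_0$, except with probability $2e^{-\iota}$ per coordinate. Apply this on a sup-norm net of mesh $\eta_0\kappa/h$, whose log-cardinality is $O(kd\ell)$. Both $G$ and $\hat G$ are $2h$-Lipschitz in $w$, and $L\ge16\kappa$, so (6) follows for all $w$. A union bound gives the stated probability.

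The first part of (7) follows from (5) and the version of (4) for $\hat R^\pi$. For the second, apply (5) to $(g-\langle p,g\rangle)^2$, whose variance is at most its mean. Both arguments are symmetric in $p,\hat p$. ∎

The algorithm below takes at most $(kd\ell)^C$ batches, with $C$ independent of $C_1$. For large $C_1$, all batches therefore satisfy Lemma A.1 with probability at least $2/3$. We work on this event through A.4.

### A.3 THE GREEDY STEP

This section proves the following statement. The convex change of scale absorbs the variance part of the statistical error, leaving only an error of order $\kappa$.

**Proposition A.2 (Greedy step).** *Given $g_0\in[0,1]^d$, one can use $(kd\ell)^C$ batches to produce $m$ policies, one of which satisfies*

$$R^\pi\Psi(g_0)\ge\Psi(\mathcal Tg_0)-4\kappa.$$

Let $g_i=\psi^{\circ i}(g_0)$ and $u_i=\mathcal Tg_i$, and define the *slack* $\sigma_i=u_{i+1}-\psi(u_i)$. Applying (4) with policies optimal for $g_i$ and for $g_{i+1}$ shows that $0\le\sigma_i\le s/4$.

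For a given $i\ge1$, write $D^\pi=u_i-R^\pi g_i\ge0$ and $v^\pi=s\operatorname{Var}^\pi g_i$. By (4) and $\psi'\in[1-s,2]$,

$$v^\pi\le u_{i+1}-\psi(R^\pi g_i)\le\sigma_i+2D^\pi,\tag{8}$$

$$\sigma_{i-1}\le D^\pi+s\operatorname{Var}^\pi g_{i-1}\le D^\pi+(1-s)^{-2}v^\pi.\tag{9}$$

**Lemma A.3 (A stable index).** *Some $i\in\{1,\dots,m\}$ satisfies $\sigma_i\le3\sigma_{i-1}+2\kappa$. For this $i$ and every $\pi$,*

$$\sigma_i\le4v^\pi+3D^\pi+2\kappa.\tag{10}$$

*Proof.* Taking $D^\pi=0$ in (8) and (9) gives $\sigma_i\ge(1-s)^2\sigma_{i-1}$. Suppose no index were stable. Then the product of the coordinates of $\sigma_i+\kappa$ would grow at each step by a factor of at least $3(1-s)^{2d}\ge2$. It would reach $2^m\kappa^d\ge1$, although every coordinate is below 1. Inequality (10) follows from (9). ∎

We run the following routine on $g=g_i$ for each $i=1,\dots,m$.

**Routine.** Start with $\mathcal W=[0,1]^d$ and any policy $\pi^{(0)}$. In phase $l=1,\dots,k$, take a batch for $\pi^{(l-1)}$ and set
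$$b_l=\eta_ls\widehat{\operatorname{Var}}^{\pi^{(l-1)}}g+\kappa_l.$$
Then repeat the following round.

1. Choose $w\in\mathcal W$ maximizing $\sum_zw_z/b_{l,z}$, and take a batch for $\pi=\pi_w$.
2. For $1\le j\le l$, test whether $w-\hat R^\pi g\le b_j/(100d)$. If all tests pass, set $\pi^{(l)}=\pi$, keep only those $w'\in\mathcal W$ with $|w'-w|\le b_l/50$, and end the phase.
3. Otherwise, let $j^*$ be the first failed test. Keep only those $w'\in\mathcal W$ with
$$|w'-\hat R^\pi g-\hat G^\pi_{w',16\kappa_{j-1}}|\le600\,b_j/\Gamma\qquad\text{for all }1\le j\le j^*.\tag{11}$$

Return $\pi^{(k)}$. If $\mathcal W$ becomes empty, or a phase exceeds $kdn_0$ rounds, stop and return any policy. The set $\mathcal W$ stays compact, so step 1 is well defined.

From now on $i$ is a stable index. Write $u=u_i$, $u'=u_{i+1}$, $\sigma=\sigma_i$, and $\omega_j=\eta_j\sigma+\kappa_j$. Our choice of parameters gives

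$$\eta_{j-1}(\sigma+\kappa_{j-1})\le\omega_j/\Gamma.\tag{12}$$

Large gaps may occur at states too rare to be recorded. The next lemma shows that discarding them costs only a small multiple of the slack.

**Lemma A.4 (Truncating the gaps).** *Let $\pi=\pi_w$. Suppose that $|w-u|$, $|w'-u|$, $D^\pi$ and $G^\pi_{w'}$ are all at most $\omega_j$. Then*

$$0\le G_{w'}^\pi-G^\pi_{w',16\kappa_j}\le40\eta_j(\sigma+\kappa_j).$$

*Proof.* On states, define $\bar\sigma=U_{u'}-\psi(U_u)$ and $\bar\omega=\eta_j\bar\sigma+\kappa_j$. Fix $x$, and abbreviate $\phi_a=\phi(x,a)$ and $\Delta_a=U_u(x)-\langle\phi_a,u\rangle$. By Jensen's inequality,

$$\langle\phi_a,\sigma\rangle\le U_{u'}(x)-\psi(\langle\phi_a,u\rangle)\le\bar\sigma(x)+2\Delta_a.$$

Let $a^*$ be greedy for $u$. Taking $a=a^*$ shows $\bar\sigma\ge0$. If $a$ is greedy for $w$ or $w'$, then

$$\Delta_a\le\langle\phi_{a^*}+\phi_a,\omega_j\rangle\le2\bar\omega(x)+2\eta_j\Delta_a.$$

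Hence $\Delta_a\le4\bar\omega(x)$ and $\langle\phi_a,\omega_j\rangle\le2\bar\omega(x)$. Since $|w-w'|\le2\omega_j$, it follows that

$$\operatorname{gap}^\pi_{w'}(x)\le8\bar\omega(x),\qquad\langle\phi^\pi(x),G_{w'}^\pi\rangle\le2\bar\omega(x).$$

Let $\tau\ge1$ be the first time at which $\operatorname{gap}^\pi_{w'}(X_\tau)>16\kappa_j$. At that time $\bar\omega(X_\tau)\le2\eta_j\bar\sigma(X_\tau)$. Truncation has no effect before $\tau$, so the Markov property gives

$$(G^\pi_{w'}-G^\pi_{w',16\kappa_j})_z\le10\,\mathbb E_z^\pi[\alpha^\tau\bar\omega(X_\tau)]\le20\eta_j\,\mathbb E^\pi_z[\alpha^\tau\bar\sigma(X_\tau)].\tag{13}$$

The integrands are zero when $\tau=\infty$.

To bound the last expectation, set

$$y=u'-\psi(R^\pi g),\qquad Y(x)=U_{u'}(x)-\psi(\langle\phi^\pi(x),R^\pi g\rangle)\ge\bar\sigma(x).$$

The Bellman equations are

$$u'_z=(1-\alpha)\psi(g_z)+\alpha\mathbb E_{\mu_z}U_{u'},\qquad(R^\pi g)_z=(1-\alpha)g_z+\alpha\mathbb E_{\mu_z}\langle\phi^\pi,R^\pi g\rangle.$$

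Jensen's inequality gives $\alpha\mathbb E_{\mu_z}Y\le y_z$ and $\langle\phi^\pi(x),y\rangle\le Y(x)$. Thus $(\alpha^tY(X_t))_{t\ge1}$ is a nonnegative supermartingale. By optional stopping and (8), the last expectation in (13) is at most

$$y_z\le(\sigma+2\omega_j)_z\le2(\sigma_z+\kappa_j).\qquad∎$$

**Lemma A.5 (Correctness of the routine).** *At a stable index every phase finishes. After phase $l$, we have $u\in\mathcal W$, $D^{\pi^{(l)}}\le\omega_l$, and $|w'-u|\le\omega_l/4$ for all $w'\in\mathcal W$.*

*Proof.* We induct on $l$. Since $\omega_0\ge h$, the hypotheses of Lemma A.4 always hold at level $j=0$.

*Step 1: $b_l$ is comparable to $\omega_l$.* Let $\hat v=s\widehat{\operatorname{Var}}^{\pi^{(l-1)}}g$. Since $D^{\pi^{(l-1)}}\le\omega_{l-1}$, inequalities (7), (8) and (10) give

$$\hat v\le3\sigma+5\kappa_{l-1},\qquad\sigma\le9\hat v+10\kappa_{l-1}.$$

Multiplying by $\eta_l$ yields $b_l/3\le\omega_l\le9b_l$. The same comparison holds at all earlier levels.

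*Step 2: passed tests control $D^\pi$.* Consider a round that starts with $u\in\mathcal W$. If all tests pass, put $j^*=l$. By (5), (8) and (12),

$$D^\pi\le\omega_{j-1}\ \Longrightarrow\ |(\hat R^\pi-R^\pi)g|\le3\omega_j/\Gamma.\tag{14}$$

Write $D^\pi=(u-w)+(w-\hat R^\pi g)+(\hat R^\pi-R^\pi)g$. Induction on $j$ gives

$$D^\pi\le\Big(\frac14+\frac3{100d}+\frac3\Gamma\Big)\omega_j\le\frac{\omega_j}2\qquad(1\le j<j^*).$$

So the conclusion of (14) holds for all $1\le j\le j^*$.

*Step 3: all tests pass.* By (14), $w-u\le w-R^\pi g\le b_l/(50d)$. The choice of $w$ gives $\sum_z(w-u)_z/b_{l,z}\ge0$. These two facts imply $|w-u|\le b_l/50$. They also give $\sum_zD^\pi_z/b_{l,z}\le1/50$, and hence $D^\pi\le b_l/50\le\omega_l$. Thus $u$ is kept, and every kept vector is within $b_l/25\le\omega_l/4$ of $u$.

*Step 4: a test fails.* Let $w'\in\mathcal W$ and $1\le j\le j^*$, and suppose $G_{w'}^\pi\le\omega_{j-1}$. We apply (14), (6) and Lemma A.4, together with (12). The expression inside the absolute value in (11) then differs from $\mathcal E^\pi(w')$ by at most

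$$(3+17+40)\,\omega_j/\Gamma\le540\,b_j/\Gamma.$$

For $w'=u$ we have $G_u^\pi=D^\pi\le\omega_{j-1}$ and $\mathcal E^\pi(u)=0$. So $u$ is kept.

For any kept $w'$, the same estimate gives $|\mathcal E^\pi(w')|\le2000\,\omega_j/\Gamma$. If $j<j^*$, it follows that

$$G_{w'}^\pi=(w'-u)+D^\pi-\mathcal E^\pi(w')\le\omega_j,$$

so the argument continues to level $j+1$. Starting from $j=1$, we obtain

$$|\mathcal E^\pi(w')|\le2000\,\omega_{j^*}/\Gamma\qquad\text{for every kept }w'.\tag{15}$$

On the other hand, $G_w^\pi=0$. At a coordinate $z$ where test $j^*$ fails, (14) therefore gives

$$\mathcal E^\pi(w)_z\ge\omega_{j^*,z}/(1000d).\tag{16}$$

*Step 5: few rounds fail.* Suppose that $n_0$ rounds of the phase fail with the same pair $(j^*,z)$. In the $t$-th of them, let $a_t$ be row $z$ of $R^\pi$, and let $\theta_t=\theta(w)-g$. Then $\|a_t\|_2\le1$ and $\|\theta_t\|_2^2\le dh^2$.

Put $\Delta=\omega_{j^*,z}/(1000d)\ge\kappa/(1000d)$. By (3), (15) and (16),

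$$\langle a_t,\theta_t\rangle\ge\Delta,\qquad|\langle a_{t'},\theta_t\rangle|\le\frac\Delta{5n_0}\quad(t'<t).$$

Let $\lambda=\Delta^2/(2dh^2)$ and $\Sigma_t=\lambda I+\sum_{t'<t}a_{t'}a_{t'}^\top$. Then $\theta_t^\top\Sigma_t\theta_t\le\Delta^2$, so Cauchy–Schwarz gives $a_t^\top\Sigma_t^{-1}a_t\ge1$. The determinant of $\Sigma_t$ therefore at least doubles at each step, and

$$2^{n_0}\le(1+n_0/\lambda)^d.$$

Since $\ln(1+1/\lambda)\le C\ell$, this is impossible for large $C_0$. There are at most $kd$ pairs $(j^*,z)$, so the phase finishes within $kdn_0$ rounds. ∎

*Proof of Proposition A.2.* At a stable index, the returned policy has $D^\pi\le\eta_k\sigma_i+\kappa\le\sigma_{i-1}+2\kappa$. Since all slacks are nonnegative,

$$R^\pi g_i\ge\psi(u_{i-1})-2\kappa\ge\psi^{\circ i}(u_0)-2\kappa.$$

Apply $\psi^{\circ(m-i)}$ and Jensen's inequality. The bound on the number of batches follows from the caps in the routine. ∎

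### A.4 PROOF OF THEOREM 4.1

We first record how a change of scale affects Bellman errors. Let $\chi\in\{\psi,\Phi\}$ and $f,y\in[0,1]^d$. By the mean value theorem, in each coordinate there is a $\xi$ such that

$$e(\chi(f),\chi(y))=\chi'(\xi)\,e(f,y)+\beta\big[r-\chi(f)-\chi'(\xi)(r-f)\big].\tag{17}$$

Here $\chi'(\xi)\in[1/2,2]$, and the last term is at most $2\kappa$ in absolute value.

**Algorithm.** Start with $\mathcal K=[0,1]^d$ and an empty list $\Pi$. While $\operatorname{vol}\mathcal K\ge(\kappa/2)^d$, do the following.

1. Let $f$ be the centroid of $\mathcal K$, and apply Proposition A.2 to $\Phi^{-1}(f)$. Take a batch for each returned policy and append it to $\Pi$ with its estimate $\hat R^\pi$.
2. Intersect $\mathcal K$ with the linear constraints $\{f':e(f',\hat R^\pi f')\le\kappa\}$, for all $\pi\in\Pi$.
3. If $f$ satisfies all these constraints, also intersect $\mathcal K$ with $\{f':f'_1\le f_1\}$.

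After the loop, let $\hat f\in[0,1]^d$ be the unique solution of $e(\hat f,\max_{\pi\in\Pi}\hat R^\pi\hat f)=0$. Apply Proposition A.2 to $\psi(\hat f)$. For each returned policy, take a batch and solve $e(\hat f^\pi,\hat R^\pi\hat f^\pi)=0$. Output the policy with the largest $\hat f^\pi_1$.

**Budget.** Grünbaum's theorem states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. Every iteration confines $\mathcal K$ to such a half-space, so there are $O(d\ell)$ iterations. The algorithm thus takes $(kd\ell)^C$ batches of $dN$ records each. We have

$$\eta_0^{-2}\le(d\ell)^{Ck}(H/\epsilon)^{2/k},\qquad\frac1{s\kappa}\le\frac{CmH}{h\epsilon^2},$$

which gives the stated budget.

**Step 3 occurs only when $f$ nearly dominates $f^*$.** Suppose $f=\Phi(g)$ satisfies all constraints. By Proposition A.2 and (7), some $\pi\in\Pi$ has $\hat R^\pi f\ge\Phi(\mathcal Tg)-9\kappa$. Hence $e(\Phi(g),\Phi(\mathcal Tg))\le10\kappa$, and (17) gives $e(g,\mathcal Tg)\le24\kappa$. Applying (2) to every policy yields

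$$f^*\le g+24\delta\le f+25\delta.$$

**The value $\hat f_1$ is nearly optimal.** The set of $f'\in[0,1]^d$ with $\|f'-\hat f\|_\infty\le\kappa/2$ has volume at least $(\kappa/2)^d$, and it satisfies all constraints from step 2. One of its points must therefore have been removed in step 3. Thus $\hat f_1\ge f_1^*-26\delta$.

**A stationary policy nearly attains $\hat f$.** Let $\hat y=\max_{\pi\in\Pi}\hat R^\pi\hat f$. By (7), $\mathcal T\psi(\hat f)\ge\psi(\hat y)-\kappa$. One of the final policies therefore satisfies $R^\pi\Phi(\hat f)\ge\Phi(\hat y)-6\kappa$. Since $e(\hat f,\hat y)=0$, identity (17) gives $e(\Phi(\hat f),R^\pi\Phi(\hat f))\ge-8\kappa$. By (2), $f^\pi\ge\hat f-9\delta$.

**Selection.** For each final policy, (7) and (17) give $e(\psi(\hat f^\pi),R^\pi\psi(\hat f^\pi))\ge-3\kappa$, so $f^\pi\ge\hat f^\pi-4\delta$. Exchanging $R^\pi$ and $\hat R^\pi$ gives $|f^\pi-\hat f^\pi|\le4\delta$. The output thus satisfies

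$$f_1^\pi\ge f_1^*-(26+9+8)\delta.$$

Its loss in $J$ is at most $86\delta<\epsilon$. ∎

### A.5 PROOF OF THEOREM 4.2

From here on, symbols are local to each construction and policies may be randomized. Every system has an absorbing state $\dagger$ with zero reward. The two systems in this section are tabular, with one feature for $\dagger$ and one for the initial anchor.

**A slow system.** This is a version of the example of Azar et al. (2013). The initial anchor has zero reward and leads to a state with reward 1 and two actions. One action moves to $\dagger$ with probability $1/H$, and the other with probability $(1+30\epsilon)/H$. Otherwise the state is unchanged. The order of the actions is unknown.

A policy that takes the worse action with probability $p$ has
$$J=\frac\gamma{1+\gamma(1+30\epsilon p)}.$$
It loses more than $\epsilon$ when $p\ge1/2$, so a successful learner distinguishes the two orders. By Pinsker's inequality, the two laws of its data must have Kullback–Leibler (KL) divergence at least $2/9$.

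Even if the whole trajectory is revealed, each step before absorption contributes at most $C\epsilon^2/H$. One record involves at most $\min\{\mathbb ET,H\}$ informative steps in expectation. The chain rule gives

$$B_{\rm any}\ge\frac c{\epsilon^2},\qquad B_{\rm clock}(h),\ B_{\rm grid}(h)\ge\frac{cH}{\epsilon^2\min\{h,H\}}.\tag{18}$$

If $H\le8n$, this already proves the theorem. Assume now that $H>8n$.

**A fast system.** The initial anchor leads into a cycle of $n$ states, each with two actions. One action advances along the cycle and the other leads to $\dagger$. The correct actions are chosen independently and uniformly. The reward is 1 outside $\dagger$, so $\max J=1$.

For a fixed start and policy, the probability of surviving to time $n+1$, averaged over systems, is at most $2^{-n}$. In particular, the average value of a fixed policy is at most $(n+1)/H+2^{-n}$.

Consider a reference run of the learner in which every recorded state is $\dagger$. Its choices are independent of the system. By Markov's inequality, its output succeeds with probability at most $1/3$. Coupling it with the true run until their first different record gives

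$$\frac23\le\frac13+B\big(\Pr(T\le n)+2^{-n}\big).$$

For the clock, $\Pr(T\le n)\le n/h$ and $2^{-n}\le n/h$, so $B\ge h/(6n)$. For a grid with $h>n$, we obtain $B\ge2^n/3\ge H/(3\epsilon^2)$. Grids with $h\le n$, and the other term for the clock, are covered by (18). ∎

### A.6 PROOF OF THEOREM 4.3

By (18), it suffices to prove the first term, and we may assume $\epsilon\sqrt H\ge1$. Set

$$t=\lceil k^{-1}\log_2H\rceil+1,\qquad D=2^{k+10}t,\qquad\vartheta=\frac1{t2^t},\qquad W=\frac D\vartheta,$$

$$p=\frac{4W\epsilon}{\sqrt H},\qquad\lambda=\frac1{pH}\le\frac1{4W}.$$

We prove $B_{\rm any}\ge c/p$. This is enough, because $W\le C2^kH^{1/k}\ln^2H$. We may assume $p\le1/2$, since otherwise the claim follows from (18).

**A hidden set.** Let $I$ be a uniformly random $t$-element subset of $\{1,\dots,D\}$. For $x\in\{-1,1\}^D$, let $n_I(x)$ count the indices $i\in I$ with $x_i=-1$. Define

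$$g_I(x)=(-1)^{n_I(x)}\Big(1-\frac{n_I(x)}t\Big),\qquad F_I=1-\frac1t-g_I.$$

Then $F_I=-1/t$ where $n_I=0$, and $0\le F_I\le2$ elsewhere. Write $\mathbb E_x$ for the uniform average on the cube. The formula

$$\nu_I(x)=\frac{2^{-D}}Z\cdot\frac{F_I(x)}{n_I(x)-\vartheta},\qquad Z=\mathbb E_x\frac{F_I}{n_I-\vartheta}$$

defines a probability distribution. The set $\{n_I=0\}$ contributes exactly 1 to $Z$. Thus $1\le Z\le5$, and $Z$ does not depend on $I$.

**Lemma A.6 (Small correlations).** *Every $\pi:\{-1,1\}^D\to[0,1]$ satisfies*
$$\mathbb E_I\big(\mathbb E_x[\pi g_I]\big)^2\le\frac{\vartheta^2}{4H}.$$

*Proof.* With $\chi_S(x)=\prod_{i\in S}x_i$, we have

$$g_I=\frac12\chi_I+\frac1{2t}\sum_{i\in I}\chi_{I\setminus\{i\}}.$$

By Jensen's inequality and Parseval's identity, the expectation is at most $\frac12\binom Dt^{-1}+\frac12\binom D{t-1}^{-1}\le\binom D{t-1}^{-1}$. Since $t\ge2$,

$$\binom D{t-1}\ge2^{(k+10)(t-1)}\ge H\,2^{10(t-1)}\ge4Ht^24^t.\qquad∎$$

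**The system.** The states are a home state $o$, the state $\dagger$, the *decision states* $x\in\{-1,1\}^D$, and extra states that serve only as anchors. There are $D+4\le d$ features.

The states $o$ and $\dagger$ each have their own feature, shared by both actions. The home state is the first anchor, and only its feature has nonzero reward, equal to 1. From $o$, the system moves to a decision state drawn from $\nu_I$ with probability $p$, and otherwise stays at $o$.

Each remaining feature $z\in\{\mathrm{safe},0,1,\dots,D\}$ leads to $\dagger$ with probability $\lambda_z$, and otherwise to $o$. With $\Delta=60\epsilon ZW\le W$, we set

$$\lambda_{\rm safe}=\lambda(1+\Delta\vartheta/D),\qquad\lambda_i=\lambda(1+\Delta\mathbf 1\{i\in I\})\quad(0\le i\le D).$$

All these probabilities lie in $[\lambda,1/2]$, and $\lambda_{\rm safe}\le2\lambda$.

At a decision state $x$, the safe action has feature $e_{\rm safe}$. The risky action puts weight $1/D$ on each $i$ with $x_i=-1$, and the remaining weight on feature 0. The features therefore do not depend on $I$.

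**Values.** Let $\pi(x)$ be the probability of the risky action. Its failure probability exceeds that of the safe action by $\lambda\Delta(n_I(x)-\vartheta)/D$. Each excursion from home is thus fatal, independently, with probability

$$\rho_I(\pi)=\lambda_{\rm safe}+\frac{60\epsilon\lambda}\vartheta\,\mathbb E_x[\pi F_I]=\bar\rho(\pi)-\frac{60\epsilon\lambda}\vartheta\,\mathbb E_x[\pi g_I].\tag{19}$$

Here
$$\bar\rho(\pi)=\lambda_{\rm safe}+60\epsilon\lambda\vartheta^{-1}(1-1/t)\,\mathbb E_x\pi\in[\lambda,3/4]$$
does not depend on $I$. The Bellman equation $J=1/H+\gamma(1-p)J+\gamma^2p(1-\rho_I)J$ gives

$$1/J(\pi)=1+\gamma p+\gamma^2\rho_I(\pi)/\lambda.$$

The policy $\pi^*=\mathbf 1\{n_I=0\}$ has $\mathbb E_x[\pi^*F_I]=-\vartheta$ and $1/J(\pi^*)\le7/2$. If $\mathbb E_x[\pi g_I]\le\vartheta/2$, then $\mathbb E_x[\pi F_I]\ge-\vartheta/2$, so $1/J(\pi)\ge1/J(\pi^*)+15\epsilon$. The loss of $\pi$ is then at least $15\epsilon/14$. Success therefore requires

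$$\mathbb E_x[\pi g_I]>\vartheta/2.\tag{20}$$

**Information in a record.** At any time $T\ge1$, the system is in a decision state with probability at most $p$. Replace every recorded decision state by $o$. This changes the success probability by at most $Bp$.

A modified record only tells whether absorption has occurred. For any $T$, it can be simulated without knowing $I$ from two independent variables:

1. whether the initial step is fatal, if the start is neither $o$ nor $\dagger$;
2. the index of the first fatal excursion from home, which is geometric with parameter $\rho_I(\pi)$.

Give both variables to the learner. In a reference run, draw them instead with parameters $\lambda$ and $\bar\rho(\pi)$. This run is independent of $I$. By Lemma A.6 and Markov's inequality, its output satisfies (20) with probability at most $1/H\le1/4$.

For Bernoulli laws, $\operatorname{kl}(a\|b)\le(a-b)^2/(b(1-b))$. For geometric laws, the divergence is $\operatorname{kl}(a\|b)/a$. By (19), one record contributes at most

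$$2\lambda\Delta^2+2(60\epsilon/\vartheta)^2\big(\mathbb E_x[\pi g_I]\big)^2$$

to $\mathrm{KL}(\text{reference run}\,\|\,\text{run in system }I)$. The chain rule averages this over the reference run, in which $\pi$ is independent of $I$. By Lemma A.6 and the choice of $p$ and $\lambda$, the total divergence, averaged over $I$, is at most $CBp$. Pinsker's and Jensen's inequalities now give

$$\frac23\le\frac14+Bp+\sqrt{CBp}.$$

Hence $B\ge c/p$. ∎

### A.7 PROOF OF COROLLARY 4.4

Let $k\to\infty$ slowly enough that $(d\ell)^{Ck}=(H/\epsilon)^{o(1)}$ and $d\ge2^{k+12}\log_2H$. The assumptions on $d$ allow this. Theorems 4.1 and 4.2 then give the first claim.

At $h^*$, the expression $h+H/(h\epsilon^2)$ is at most $2(\sqrt H/\epsilon+\epsilon^{-2})$. Since $B_{\rm any}\le B_{\rm clock}(h^*)$, Theorem 4.3 gives the second claim. ∎
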